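# QUANTITATIVE STABILITY OF LOCAL MINIMIZERS: A PROOF BY ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract** The Stability Theorem of Attouch and Wets compares a well-conditioned local minimizer of a function on a normed space with a nearby local minimizer of a function close to it in epi-distance. Under their hypotheses, we obtain all its conclusions from one inequality, proved by looking at one point of an epigraph. Their constant 4 becomes 3, which is best possible.

## 1. INTRODUCTION

When a minimization problem is perturbed, one wants to know how far its solution moves. Attouch and Wets [2, Theorem 4.1] gave an answer that needs no convexity, smoothness or compactness of the problem. The perturbation is measured by the epi-distance of [1], and the conditioning of the problem by a function $\varphi$ that bounds its growth from below near the minimizer. Their theorem has three conclusions: one on optimal values, one on minimizers, and a more explicit one on minimizers for convex $\varphi$. Its proof estimates distances to truncated epigraphs and ends with an appeal to a result of Hiriart-Urruty [3].

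Shorter arguments for related estimates came later. Rockafellar and Wets [4, Theorem 7.64] obtain in $\mathbf R^n$ a bound of the form $\eta+\varphi^{-1}(2\eta)$, where $\eta$ is an epi-distance and $\varphi$ is increasing. Royset [5] treats metric spaces. The versions in [6, Proposition 2.2] and [7, Theorem 6.56] compare global infima and sets of near-minimizers. These works are the closest to ours, and we share their basic step of choosing a nearby point in the other epigraph. That step goes back to the Kenmochi conditions [1, Theorem 2.1].

The simplification offered here is that values and minimizers need no separate arguments. Let $\varphi_{[\lambda]}$ be the $\lambda$-Lipschitz regularization of $\varphi$, and let $\eta$ be the epi-distance between $f$ and $g$, centered at $(x_f,f(x_f))$. Under the hypotheses of [2, Theorem 4.1], the local minimizers $x_f$ and $x_g$ satisfy

$$\varphi_{[\lambda]}(\|x_f-x_g\|)\le g(x_g)-f(x_f)+(1+\lambda)\eta\qquad\forall\lambda\ge0. \tag{1.1}$$

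The choice $\lambda=0$, made for $f$ and for $g$, compares the values. The choice $\lambda=1$ compares the minimizers. Taking for $\lambda$ the slope of a convex $\varphi$ gives the third conclusion.

Section 2 fixes the notation, Section 3 proves the inequality, and Section 4 deduces the theorem. Section 5 shows that the constants are optimal. No result from the papers cited is used in the proofs.

## 2. CONDITIONING AND LIPSCHITZ REGULARIZATION

Throughout, $X$ is a normed linear space, $B(x,\rho)$ is a closed ball, and functions on $X$ take their values in $\mathbf R\cup\{\infty\}$.

**DEFINITION 2.1** *Let $\varphi:\mathbf R_+\to[0,\infty]$ and $\rho>0$. A point $x$ is a* $\varphi$-local minimizer of $h$ with radius $\rho$ *if $h(x)$ is finite and*

$$h(z)\ge h(x)+\varphi(\|z-x\|)\qquad\forall z\in B(x,\rho). \tag{2.1}$$

*The function $\varphi$ is* admissible *if $\varphi(t_n)\to0$ implies $t_n\to0$.*

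These notions come from [2], except that we do not require admissibility in (2.1). An ordinary local minimizer is then the case $\varphi=0$. Taking $z=x$ shows that (2.1) forces $\varphi(0)=0$.

For $\lambda,r\ge0$, set

$$\varphi_{[\lambda]}(r):=\inf_{s\ge0}\{\varphi(s)+\lambda|r-s|\}\ \ge\ 0. \tag{2.2}$$

This is the classical Pasch–Hausdorff envelope [4, Example 9.11]. Regularizations by epigraphical sum were already related to the epi-distance in [1]. The function $\varphi_{[1]}$ is the one in [2]. There the infimum runs over $s\in\mathbf R$, which can only lower it, so our upper bounds apply however $\varphi$ is extended to negative arguments.

Suppose that $\varphi$ is finite, convex and admissible, with $\varphi(0)=0$. Then $\varphi(t)/t$ is positive and nondecreasing for $t>0$, so $\varphi$ is an increasing bijection of $\mathbf R_+$. Let $t\ge0$ and let $\lambda=\varphi'_+(t)\ge0$ be the right derivative. Adding $\varphi(s)\ge\varphi(t)+\lambda(s-t)$ and $\lambda|r-s|\ge\lambda(r-s)$ gives

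$$\varphi_{[\lambda]}(r)\ge\varphi(t)+\lambda(r-t). \tag{2.3}$$

For $t=r$, this is all we need of the fact that [2] takes from [3].

## 3. THE EPI-DISTANCE AND THE BASIC INEQUALITY

As in [2], the norm on $X\times\mathbf R$ is $\max\{\|x\|,|\alpha|\}$, the distance from a point to a set is denoted by $d$, and $C_\rho$ is the set of points of $C$ of norm at most $\rho$. The *$\rho$-epi-distance* is

$$\operatorname{haus}_\rho(f,g):=\max\Big\{\sup_{p\in(\operatorname{epi}f)_\rho}d(p,\operatorname{epi}g),\ \sup_{p\in(\operatorname{epi}g)_\rho}d(p,\operatorname{epi}f)\Big\},$$

where an empty supremum is $0$.

**PROPOSITION 3.1** *Let $x$ be a $\varphi$-local minimizer of $h$ with radius $\rho$. Suppose that $(y,\alpha)\in X\times\mathbf R$ satisfies $d((y,\alpha),\operatorname{epi}h)\le\eta$ and $\|x-y\|+\eta<\rho$. Then*

$$\varphi_{[\lambda]}(\|x-y\|)\le\alpha-h(x)+(1+\lambda)\eta\qquad\forall\lambda\ge0. \tag{3.1}$$

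**PROOF** Let $\eta<\varepsilon<\rho-\|x-y\|$. Some point of $\operatorname{epi}h$ is within $\varepsilon$ of $(y,\alpha)$, so there is $z$ with $\|z-y\|\le\varepsilon$ and $h(z)\le\alpha+\varepsilon$. By the triangle inequality, $z\in B(x,\rho)$, and $\|z-x\|$ differs from $\|x-y\|$ by at most $\varepsilon$. Hence (2.2) and (2.1) give

$$\varphi_{[\lambda]}(\|x-y\|)\le\varphi(\|z-x\|)+\lambda\varepsilon\le h(z)-h(x)+\lambda\varepsilon\le\alpha-h(x)+(1+\lambda)\varepsilon .$$

Let $\varepsilon\downarrow\eta$. □

## 4. STABILITY RESULTS

Given $f$ and a point $x_f$ where it is finite, let $\tau$ be the translation $\tau h(x):=h(x+x_f)-f(x_f)$. It shifts every epigraph by $-(x_f,f(x_f))$.

**STABILITY THEOREM 4.1** *Let $x_f$ be a $\varphi$-local minimizer of $f$ with radius $\rho$, and let $x_g$ minimize $g$ on $B(x_g,\rho)$. Put*

$$r:=\|x_f-x_g\|,\qquad\beta:=g(x_g)-f(x_f),\qquad\eta:=\operatorname{haus}_\rho(\tau f,\tau g),$$

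*and suppose that*

$$|\beta|\le\rho,\qquad r+\eta<\rho. \tag{4.1}$$

*Then*

$$|\beta|\le\eta, \tag{4.2}$$

$$\varphi_{[1]}(r)\le3\eta. \tag{4.3}$$

*If in addition $\varphi$ is finite, convex and admissible, and $\varphi'_+(r)\le1$, then*

$$r\le\varphi^{-1}(3\eta). \tag{4.4}$$

This contains [2, Theorem 4.1] in full. That theorem assumes that $\varphi$ is admissible, $\rho>\frac32\eta$ and $\rho\ge3\max\{r,|\beta|\}$. Then (4.1) holds, because $r+\eta<\rho/3+2\rho/3$. Its conclusions are (4.2)–(4.4) with $4\eta$ in place of $3\eta$.

**PROOF** By (4.1), we have $(0,0)\in(\operatorname{epi}\tau f)_\rho$ and $(x_g-x_f,\beta)\in(\operatorname{epi}\tau g)_\rho$. Translating back, each of the points $(x_f,f(x_f))$ and $(x_g,g(x_g))$ is at distance at most $\eta$ from the epigraph of the other function.

Apply Proposition 3.1 to $g$ and the first point, with conditioning function $0$ and $\lambda=0$. This gives $\beta\le\eta$. Apply it to $f$ and the second point to get

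$$0\le\varphi_{[\lambda]}(r)\le\beta+(1+\lambda)\eta\le(2+\lambda)\eta\qquad\forall\lambda\ge0. \tag{4.5}$$

Now choose $\lambda$.

- With $\lambda=0$ we get $-\beta\le\eta$, which completes (4.2).
- With $\lambda=1$ we get (4.3).
- In the convex case, with $\lambda=\varphi'_+(r)\le1$ and $t=r$ in (2.3), we get $\varphi(r)\le\varphi_{[\lambda]}(r)\le3\eta$, which is (4.4). □

**REMARK 4.2**

a) The proof in [2] shows three times that truncating an epigraph leaves a certain distance unchanged. It then distinguishes cases according to the sign of $\beta$, estimates a distance to $\operatorname{epi}\varphi(\|\cdot\|)$ by replacing a maximum with an average, and invokes [3]. Here the truncations reduce to the observation that $z\in B(x,\rho)$, and the citation reduces to a tangent line. The other steps disappear.

b) The later route [4]–[7] has three stages: compare the infima, compare the near-minimizers, and invert the conditioning function. To reach Theorem 4.1 that way, one must also adapt it to two different balls and to a $\varphi$ that need not be monotone, and then express the outcome through $\varphi_{[1]}$. Proposition 3.1 replaces these stages by one chain of inequalities, with no sets of near-minimizers and no inversion. The saving is smaller than the one over [2], since the choice of $z$ is the same in both approaches.

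The same inequality gives two further estimates, which are not needed for the theorem. The first strengthens [2, Remark 4.2 b] by replacing a maximum with a sum. The second is a local form of the bound in [4, Theorem 7.64].

**COROLLARY 4.3** *Let $f,g,x_f,x_g$ be as in Theorem 4.1, and assume (4.1).*

a) *If $x_g$ is a $\psi$-local minimizer of $g$ with radius $\rho$, then $\varphi_{[1]}(r)+\psi_{[1]}(r)\le4\eta$.*

b) *If $\varphi$ is finite, convex and admissible, then $r\le\eta+\varphi^{-1}(2\eta)$, with no restriction on $\varphi'_+$.*

**PROOF** a) Proposition 3.1 with $\lambda=1$ gives $\varphi_{[1]}(r)\le\beta+2\eta$ and $\psi_{[1]}(r)\le-\beta+2\eta$. Add the two inequalities.

b) We may assume $r>\eta$. Take $t=r-\eta$ and $\lambda=\varphi'_+(t)$. By (2.3) and (4.5), $\varphi(t)+\lambda\eta\le(2+\lambda)\eta$, so $t\le\varphi^{-1}(2\eta)$. □

## 5. EXAMPLES

Sharpness of the related global bounds is discussed in [5]. The following examples settle it for the estimates above. In both, $X=\mathbf R$, $\theta>0$ and $x_f=f(x_f)=0$, so $\tau$ is the identity. Both satisfy the original hypotheses of [2].

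**EXAMPLE 5.1** Let $\varphi$ be finite, convex and admissible, with $\varphi(0)=0$. Writing $a_+=\max\{a,0\}$, take

$$f(x)=\varphi(|x|),\qquad g(x)=\max\{\theta,\ \varphi((|x|-\theta)_+)-\theta\}.$$

The function $g$ attains its minimum value $\theta$ at $x_g=\theta+\varphi^{-1}(2\theta)$. Let $\rho\ge3x_g$.

If $(x,\alpha)\in\operatorname{epi}f$, then $(x,\alpha+\theta)\in\operatorname{epi}g$. If $(x,\alpha)\in\operatorname{epi}g$, then $(x',\alpha+\theta)\in\operatorname{epi}f$, where $x'$ is the point of $[x-\theta,x+\theta]$ nearest to $0$. Thus $\eta\le\theta$. Since $g\ge\theta$, we also have $\eta\ge d((0,0),\operatorname{epi}g)\ge\theta$. Therefore

$$\beta=\eta=\theta,\qquad r=\eta+\varphi^{-1}(2\eta).$$

So (4.2) and Corollary 4.3 b) are attained for every such $\varphi$. For $\varphi(t)=t$ we have $\varphi_{[1]}=\varphi$, $\varphi'_+=1$ and $r=3\eta$. Hence the constant 3 cannot be lowered in (4.3) or (4.4).

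**EXAMPLE 5.2** Take $f(x)=|x|$, $g(x)=|x-2\theta|$, $\varphi(t)=\psi(t)=t$, $x_g=2\theta$ and $\rho\ge6\theta$. Translation by $(\theta,\theta)$ maps $\operatorname{epi}f$ into $\operatorname{epi}g$, and translation by $(-\theta,\theta)$ maps $\operatorname{epi}g$ into $\operatorname{epi}f$. Thus $\eta\le\theta$, while $\varphi_{[1]}(r)+\psi_{[1]}(r)=4\theta$. Equality therefore holds in Corollary 4.3 a).

## REFERENCES

[1] Attouch, H. and R. Wets: Quantitative stability of variational systems: I. The epigraphical distance, IIASA WP-88-008, Laxenburg, 1988. Journal version: *Transactions of the American Mathematical Society*, 328(1991), 695–729.

[2] Attouch, H. and R. Wets: Quantitative stability of variational systems: II. A framework for nonlinear conditioning, IIASA WP-88-009, Laxenburg, 1988. Journal version: *SIAM J. Optimization*, 3(1993), 359–381. (Statement numbers, and our description of the proof, refer to the working paper.)

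[3] Hiriart-Urruty, J.-B.: Lipschitz $r$-continuity of the approximate subdifferential of a convex function, *Mathematica Scandinavica*, 47(1980), 123–134.

[4] Rockafellar, R.T. and R. Wets: *Variational Analysis*, Springer, Berlin, 1998.

[5] Royset, J.O.: Approximations and solution estimates in optimization, *Mathematical Programming*, 170(2018), 479–506.

[6] Royset, J.O.: Stability and error analysis for optimization and generalized equations, *SIAM J. Optimization*, 30(2020), 752–780.

[7] Royset, J.O. and R. Wets: *An Optimization Primer*, Springer, 2021.
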